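\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newproof{pf}{Proof}

\begin{document}

\title{Short derivation of the symmetric solutions of the Bellman optimality equation for the repeated harmony game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the harmony game, cooperation is dominant, but agents who play the game repeatedly may still have a reason to defect. Komatsu showed that the Bellman optimality equation for memory-1 agents has three types of symmetric solutions: All-C, Win-stay Lose-shift, and Frequent Handshake. In this study, we give a shorter proof of this classification, including the Q-functions and the exact conditions for existence. The optimal value of a state is either high or low, according to whether the opponent is about to cooperate or defect. One inequality between these two values fixes the action of every nontrivial solution in three of the four states. The two choices in the last state give the two nontrivial solutions, and the same inequality gives both thresholds for the discount factor.
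\end{abstract}

\maketitle

\section{Introduction}

Incentives such as punishment can sustain cooperation in a social dilemma \cite{Fehr2000}. When they are strong enough to make cooperation dominant, the dilemma becomes a harmony game. Repetition, however, creates equilibria that the one-shot game does not have \cite{Fudenberg1986}, and it is natural to ask which of them are available to reinforcement learning agents with a short memory. For the prisoner's dilemma, Usui and Ueda answered this question by solving the Bellman optimality equation for each of the sixteen deterministic memory-1 strategies \cite{Usui2021}. Meylahn and Janssen used computer algebra to list the equilibria of the prisoner's dilemma, stag hunt, and hawk-dove games \cite{Meylahn2022}. Ueda derived necessary conditions for symmetric equilibria with memory 2 \cite{Ueda2023}.

The harmony game was treated by Komatsu \cite{Komatsu2026}. He found that the All-C strategy always gives a symmetric solution, that the Win-stay Lose-shift (WSLS) strategy \cite{Nowak1993} and a strategy he named Frequent Handshake (FH) do so above explicit thresholds of the discount factor, and that there are no others. His proof, the simplest earlier one known to us, reduces the sixteen strategies to four by two lemmas. The Q-function of each candidate is then computed and tested, and one candidate is rejected.

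This study proves the same result by comparing just two numbers: the value of facing an opponent who is about to cooperate, and that of facing one who is about to defect. A single inequality between them replaces Komatsu's first lemma, the calculation for the rejected candidate, and the separate tests for WSLS and FH. The three strategies are identified before any Q-function is computed. The proof is self-contained, but its starting point is borrowed. Regarding the reward plus the continuation value as the payoff of a one-shot game is standard \cite{Shapley1953,Abreu1990}, and we keep Komatsu's notation $x_1,\dots,x_4$ for these payoffs. Our Lemma~\ref{same} is equivalent to his second lemma; we prove it by the memory-1 version of an argument of Ueda \cite[Propositions 1 and 2, Theorem 1(a)]{Ueda2023}. Our contribution is the argument of Lemma~\ref{forced} and its reuse in Theorem~\ref{main}.

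We describe the model in Sec.~\ref{model}, prove the classification in Sec.~\ref{Bellman}, and give a summary in Sec.~\ref{summary}. As a supplement, \ref{nosym} shows by the same method that the symmetry assumption can be dropped.

\section{Model \label{model}}

Two agents, A and B, repeatedly and simultaneously choose between $C$ (cooperation) and $D$ (defection). An agent who plays $a$ against $b$ receives the reward $r(a,b)$, where
\begin{equation}
r(C,C)=R,\qquad r(C,D)=S,\qquad r(D,C)=T,\qquad r(D,D)=P .
\end{equation}
The harmony game is defined by $R>T>P$ and $R>S>P$. Future rewards are discounted by a factor $0\le\gamma<1$. The agents have memory 1: the state $s=(a,b)$ is the pair of actions that A and B took in the preceding step.

\section{Bellman optimality equation and its symmetric solutions \label{Bellman}}

For greedy agents, the Bellman optimality equations are
\begin{align}
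Q_A(s,a)&=r\bigl(a,\pi_B(s)\bigr)+\gamma\max_{a'}Q_A\bigl((a,\pi_B(s)),a'\bigr), \label{BA}\\
Q_B(s,b)&=r\bigl(b,\pi_A(s)\bigr)+\gamma\max_{b'}Q_B\bigl((\pi_A(s),b),b'\bigr), \label{BB}
\end{align}
where $\pi_i(s)=\operatorname*{argmax}_c Q_i(s,c)$ is the strategy of agent $i$. As in Ref.~\cite{Komatsu2026}, a solution always means one without ties, that is, with $Q_i(s,C)\ne Q_i(s,D)$ for all $i$ and $s$. It is \emph{symmetric} if $Q_B((a,b),c)=Q_A((b,a),c)$ for all $a,b,c$. In that case,
\begin{equation}
\pi_B(a,b)=\pi_A(b,a), \label{sym}
\end{equation}
and Eq.~(\ref{BB}) follows from Eq.~(\ref{BA}).

Let $V(s)=\max_a Q_A(s,a)$ and
\begin{equation}
\begin{aligned}
x_1&=R+\gamma V(C,C), &\qquad x_2&=T+\gamma V(D,C),\\
x_3&=S+\gamma V(C,D), &\qquad x_4&=P+\gamma V(D,D).
\end{aligned} \label{x}
\end{equation}
Then Eq.~(\ref{BA}) reads
\begin{equation}
\bigl(Q_A(s,C),\,Q_A(s,D)\bigr)=
\begin{cases}
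(x_1,x_2) & \text{if } \pi_B(s)=C,\\
(x_3,x_4) & \text{if } \pi_B(s)=D.
\end{cases} \label{rows}
\end{equation}
Thus, B's action in a state determines A's action there, which we call A's \emph{answer} to it. It also determines the value of the state: $V(s)$ equals $u=\max(x_1,x_2)$ if $\pi_B(s)=C$, and $v=\max(x_3,x_4)$ if $\pi_B(s)=D$.

\subsection{Restrictions on the strategy \label{restrictions}}

Two lemmas determine the strategy of a symmetric solution up to three possibilities.

\begin{lem} \label{same}
In a symmetric solution, the two agents choose the same action in every state.
\end{lem}

\begin{pf}
If their actions differ in the state $(a,b)$, then by Eq.~(\ref{sym}) they differ in the opposite way in $(b,a)$. Hence A answers $C$ with $D$ and $D$ with $C$, so the actions differ in every state. However, they agree in $(C,C)$ by Eq.~(\ref{sym}). \qed
\end{pf}

We can therefore write $\pi=\pi_A=\pi_B$, and Eq.~(\ref{sym}) becomes $\pi(C,D)=\pi(D,C)$.

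\begin{lem} \label{forced}
If $\pi$ prescribes $D$ in some state, then $\pi(D,D)=C$ and $\pi(C,D)=\pi(D,C)=D$.
\end{lem}

\begin{pf}
First, $u>v$. Otherwise $u\le V(s)\le v$ for all $s$, so Eq.~(\ref{x}) gives $u\ge R+\gamma u$ and $v\le S+\gamma v$. Then $(1-\gamma)u\ge R>S\ge(1-\gamma)v$, a contradiction.

By assumption, both agents defect in some state, so A answers $D$ with $D$:
\begin{equation}
x_4-x_3=\gamma\bigl[V(D,D)-V(C,D)\bigr]-(S-P)>0 . \label{key}
\end{equation}
Since $S>P$, this requires $V(D,D)>V(C,D)$. Hence $V(D,D)=u$ and $V(C,D)=v$, which means that $\pi(D,D)=C$ and $\pi(C,D)=D$. \qed
\end{pf}

Unless $\pi$ is All-C, only $\pi(C,C)$ remains to be chosen. The choice $C$ gives WSLS, and the choice $D$ gives FH.

\subsection{Explicit solutions \label{solutions}}

\begin{thm}[Komatsu \cite{Komatsu2026}] \label{main}
The symmetric solutions are exactly the following, one for each row whose condition holds.
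\begin{center}
\renewcommand{\arraystretch}{2.1}
\begin{tabular}{ccccccc}
strategy & $\pi(C,C)$ & $\pi(C,D)$ & $\pi(D,C)$ & $\pi(D,D)$ & $u$ & condition\\ \hline\hline
All-C & $C$ & $C$ & $C$ & $C$ & $\dfrac{R}{1-\gamma}$ & always\\
WSLS & $C$ & $D$ & $D$ & $C$ & $\dfrac{R}{1-\gamma}$ & $\gamma>\dfrac{S-P}{R-P}$\\
FH & $D$ & $D$ & $D$ & $C$ & $\dfrac{R+\gamma P}{1-\gamma^2}$ & $\gamma>\dfrac{S-P}{R-S}$\\[2mm] \hline
\end{tabular}
\end{center}
The Q-function is given by Eq.~(\ref{rows}). For All-C, $(x_1,x_2)=(u,\,T+\gamma u)$. For WSLS and FH,
\begin{equation}
(x_1,x_2,x_3,x_4)=(u,\ T+\gamma v,\ S+\gamma v,\ v),\qquad v=P+\gamma u . \label{values}
\end{equation}
\end{thm}

\begin{pf}
By Lemmas~\ref{same} and \ref{forced}, no other strategy is possible. For All-C, $V$ is the constant $u=x_1=R+\gamma u$, which gives the stated values. These values do form a solution, because $x_1-x_2=R-T>0$.

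For WSLS and FH, A answers each action with the same action, so $u=x_1$ and $v=x_4$. Equation~(\ref{x}) then amounts to Eq.~(\ref{values}) together with
\begin{equation}
u=R+\gamma u\quad\text{(WSLS)},\qquad u=R+\gamma v\quad\text{(FH)} .
\end{equation}
These linear equations have the stated values as their unique solution. Subtracting $v=P+\gamma u$, we find
\begin{equation}
u-v=R-P\quad\text{(WSLS)},\qquad u-v=\frac{R-P}{1+\gamma}\quad\text{(FH)} . \label{gap}
\end{equation}
The resulting Q-function is a solution with strategy $\pi$ if and only if $x_1>x_2$ and $x_4>x_3$, since these inequalities say precisely that $\pi$ is its unique greedy strategy, with maxima $u$ and $v$. The first always holds, because $u>v$ gives $x_1\ge R+\gamma v>T+\gamma v=x_2$. The second is Eq.~(\ref{key}), that is,
\begin{equation}
\gamma(u-v)>S-P . \label{threshold}
\end{equation}
By Eq.~(\ref{gap}), this is $\gamma(R-P)>S-P$ for WSLS. For FH, it is $\gamma(R-P)>(1+\gamma)(S-P)$, or equivalently $\gamma(R-S)>S-P$. \qed
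\end{pf}

\section{Summary \label{summary}}

In this study, we rederived the three symmetric solutions of the repeated harmony game from one inequality. An agent who defects against a defector gives up $S-P$ at once. The only possible compensation is $\gamma(u-v)$, and it is obtained only if the opponent cooperates after mutual defection and defects after a mismatch. WSLS and FH are the two strategies with this property, and Eq.~(\ref{threshold}) states that the compensation exceeds the loss. FH has the higher threshold because its cooperation lasts for only one step, which divides $u-v$ by $1+\gamma$. The assumption $T>P$ was never used, so Theorem~\ref{main} holds whenever $R>T$ and $R>S>P$.

\appendix

\section{Solutions without the symmetry assumption \label{nosym}}

The following statement is not needed for Theorem~\ref{main}. For generic parameters, it can also be read from the sixteen best responses computed in Appendix B of Ref.~\cite{Komatsu2026}. The inequality $u>v$ gives it directly.

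\begin{prop}
Every solution of Eqs.~(\ref{BA}) and (\ref{BB}) without ties is symmetric.
\end{prop}

\begin{pf}
Neither Eq.~(\ref{rows}) nor the proof of $u>v$ uses symmetry. Since $r(C,b)>r(D,b)$, agent A can answer $b$ with $D$ only if $V(D,b)>V(C,b)$. The same reasoning applies to B. Therefore,
\begin{align}
\text{A answers $b$ with $D$}\ &\Longrightarrow\ \pi_B(C,b)=D, \label{impA}\\
\text{B answers $a$ with $D$}\ &\Longrightarrow\ \pi_A(a,C)=D. \label{impB}
\end{align}
Suppose that the actions differ in some state, say A plays $D$ and B plays $C$. Then A answers $C$ with $D$, so $\pi_B(C,C)=D$ by Eq.~(\ref{impA}). Because B answers $D$ with $C$, this forces $\pi_A(C,C)=C$. Thus B answers $C$ with $D$, and Eq.~(\ref{impB}) gives $\pi_A(C,C)=D$, a contradiction.

Hence $\pi_A=\pi_B=\pi$. Either $\pi$ is All-C, or both agents answer $D$ with $D$, in which case Eqs.~(\ref{impA}) and (\ref{impB}) give $\pi(C,D)=\pi(D,C)=D$. In both cases, $\pi(a,b)=\pi(b,a)$. It follows that $Q_A((a,b),c)$ and $Q_B((b,a),c)$ both satisfy Eq.~(\ref{BA}) with $\pi_B$ fixed as $\pi$. For fixed $\pi_B$, the right-hand side of that equation is a $\gamma$-contraction in the maximum norm, so the two functions coincide. \qed
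\end{pf}

\end{document}
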